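# Unbiased root-r subsampling for generalized additive models on regular designs, uniformly in the number of knots

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling theory for generalized additive models (GAMs) approximates the full-data estimator at the rate $r^{-1/2}$ from $r$ rows, with the spline basis held fixed. We prove that, for any single coefficient or fitted value, this rate is attainable uniformly in the number of knots $K$, the smoothing parameters and the data size $n$. We assume a fixed number of terms, equally spaced knots, an analytic and strictly concave log-likelihood, bounded fourth moments, a bounded full-data predictor, and a design that has no concurvity and satisfies an expansion condition. Random designs with bounded density satisfy the expansion condition with high probability when $K\le n^{1-\zeta}$, $\zeta>0$. Under these assumptions, every full-data coefficient has an exactly unbiased estimator with bounded variance that reads a bounded expected number of responses. The rows are chosen from the covariates alone, by a branching process. The rate is minimax optimal. In a logistic GAM, Poisson subsampling of $K^{1-\zeta}$ responses is not even uniformly consistent, whatever the covariate-based probabilities and the estimator. The polynomial expansion that we require cannot be weakened to subpolynomial expansion. Cost is measured in responses read, and the constants are large.

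**Keywords** Optimal subsampling · Penalized splines · Unbiased estimation · Branching process

## 1 Introduction

When a dataset is too large to analyze in full, or its responses are expensive to retrieve, one can try to recover the full-data estimator from a few rows. The central question is how many rows a given accuracy requires.

For parametric models the answer is well developed. Drineas et al. (2006) study importance sampling for linear regression. Dereziński and Warmuth (2017) obtain exactly unbiased least squares estimates by volume sampling, using at least as many rows as coefficients. Wang et al. (2018) derive A- and L-optimal probabilities for logistic regression, and Ai et al. (2021) treat generalized linear models.

Semiparametric models have been considered more recently. Li et al. (2025), the starting point of this paper, derive optimal probabilities for penalized spline GAMs and give root-$r$ consistency and asymptotic normality for a fixed basis. Zhang et al. (2023) select nearly orthogonal subsamples for additive models. Han et al. (2026) combine Poisson subsampling with a decorrelated score in the partially linear additive Cox model. Vayness and Sangnier (2026) study subsampling for kernel methods.

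All of these methods estimate the whole nonparametric part from a subsample. Yet a GAM is semiparametric because its basis may grow, and the analyst often needs only a treatment coefficient or a few fitted values. Must the subsample grow with the basis? With a nonlinear link, each coefficient depends nonlinearly on all the others, which suggests that it must.

We show that it need not. Under Assumptions 1–4, which require a regular design, an analytic concave likelihood, moment bounds and a bounded fit, every full-data coefficient has an unbiased estimator with bounded variance and bounded expected subsample size (Theorem 1). Averaging gives error $O(r^{-1/2})$ with a constant free of $n$, $K$ and the smoothing parameters (Theorem 2). The number of coefficients may exceed $r$ by any factor. The model need not be correct, and the fitted curves need not be smooth.

Three worst-case lower bounds complete the picture. The rate is optimal (Theorem 3). In a logistic GAM, Poisson subsampling with covariate-based probabilities needs $K^{1-o(1)}$ responses merely to be consistent (Theorem 4). Finally, the polynomial rate in our design condition is necessary (Theorem 5).

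The construction draws on several earlier ideas. Random walks estimate one coordinate of a linear system (Forsythe and Leibler 1950; Andoni et al. 2019). Branching processes do the same for nonlinear equations under a smallness condition (Henry-Labordère et al. 2019). Analytic functions of a mean can be simulated exactly (Nacu and Peres 2005). Blanchet and Glynn (2015) give unbiased estimators of optimizers in fixed dimension, and Syed and Wang (2023) treat nested expectations at a cost exponential in the depth. Closest in aim, Backurs et al. (2020) evaluate an $\epsilon$-optimal Lipschitz fit on $[0,1]$ at a point with $O(\epsilon^{-4}\log(1/\epsilon))$ labels, whatever the Lipschitz constant.

A GAM fit has unbounded dimension, is an infinitely nested expectation, and satisfies no smallness condition. Our main step is to create smallness by expanding around a deterministic pilot that is never computed, but whose coordinates can be estimated without bias at bounded cost.

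Section 2 presents the method and its properties, Sect. 3 gives the lower bounds, and Sect. 4 concludes. Proofs are in the Appendix.

## 2 Branching subsampling method for GAM

### 2.1 Generalized additive models

Row $i$ has parametric covariates $z_i\in[-1,1]^{d_1}$ with first entry 1, nonparametric covariates $x_i\in[0,1]^{d_2}$, and a response $y_i$. Its predictor is $z_i^\top\delta+\sum_j f_j(x_{ij})$.

Divide $[0,1]$ into $K\ge2$ equal *bins*. Expand $f_j$ in the $K+q$ B-splines of degree $q\ge1$ on equally spaced knots, with coefficient vector $\theta_j$. These functions are nonnegative, sum to one, and are each supported on at most $q+1$ bins. Write the predictor as $X_i^\top\beta$, where $\beta\in\mathbb R^p$ has the *blocks* $\delta,\theta_1,\dots,\theta_{d_2}$. Then $\|X_i\|_1\le d:=d_1+d_2$.

The penalized log-likelihood is

$$
\frac1n\sum_{i=1}^n l_i(X_i^\top\beta)-\frac1{2K}\sum_{j=1}^{d_2}\lambda_j\,\theta_j^\top\Delta^\top\Gamma\Delta\,\theta_j, \tag{1}
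$$

where $\Delta$ takes second differences and the $\lambda_j\ge0$ are arbitrary. The symmetric matrix $\Gamma$ has bandwidth at most $q$ and eigenvalues in $[1/A,A]$, for a fixed $A\ge1$. This covers P-splines (Eilers and Marx 1996) and, for $q\ge2$, the penalty $\int(f_j'')^2$ of Li et al. (2025).

Let $\bar X_j$ equal $n^{-1}\sum_iX_i$ on the block $\theta_j$ and zero elsewhere. The sum-to-zero constraints are $\bar X_j^\top\beta=0$. Put $m_a=1$ for a parametric coordinate $a$ and $m_a=1/K$ for a spline coordinate, and let $\|v\|_m^2=\sum_am_av_a^2$. Fix $B>0$ and let $\mathcal I=[-B-1,B+1]$.

**Assumption 1** Each bin of each covariate contains at most $An/K$ rows. If $\mathcal S,\mathcal S'$ are sets of bins of two different covariates, the number of rows lying in both is at most

$$
\frac{An}{K}\left\{\frac{|\mathcal S||\mathcal S'|}{K}+\varepsilon\,(|\mathcal S|+|\mathcal S'|)\right\},\qquad \varepsilon=K^{-1/A}. \tag{2}
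$$

**Assumption 2** For all $v$, $\;n^{-1}\sum_i(X_i^\top v)^2+\sum_j(\bar X_j^\top v)^2\ge\|v\|_m^2/A$.

**Assumption 3** The score is $l_i'(u)=e_i-g_i(u)$, where $e_i$ and $g_i$ are determined by row $i$. The function $g_i$ is holomorphic and bounded by $A$ within distance $1/A$ of $\mathcal I$. On $\mathcal I$ it is real and $g_i'\ge1/A$. The sum of $e_i^4$ over the rows of any bin is at most $An/K$.

**Assumption 4** Under the constraints, (1) has a stationary point $\widehat\beta$ with $|X_i^\top\widehat\beta|\le B$ for all $i$.

We call such data *admissible*. Condition (2) says that the rows in a few bins of one covariate are spread over many bins of any other. For independent rows with a bounded density and $K\le n^{1-\zeta}$, Assumption 1 holds for a suitable $A$ with probability tending to one as $K\to\infty$. Indeed, a binomial count $N$ satisfies $P(N\ge2\mathrm EN+x)\le2^{-x}$, and a union bound with $x=3(|\mathcal S|+|\mathcal S'|)\log_2K$ applies.

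Assumption 2 is the usual exclusion of concurvity (cf. Stone 1985). Assumption 3 covers the Gaussian, logistic and Poisson models with $e_i=y_i$, and the probit model with $e_i=0$. Assumption 4 rules out separation. The proof of Lemma 4 shows that $\widehat\beta$ is unique.

Throughout Sect. 2 the data are fixed and admissible, and all randomness comes from sampling. A *constant*, written $C$, depends only on $A,B,q,d_1,d_2$ unless stated otherwise. A quantity is *known* if it can be computed without the responses. We count responses read, with repetitions, and do not count arithmetic on known quantities. Inequalities and absolute values of matrices are entrywise.

### 2.2 A general branching subsampling method

Call a family of data-dependent numbers *estimable* if there is a constant $C$ such that each member $\mu$ has an estimator $Y$ with the following properties:

- $\mathrm EY=\mu$ and $\|Y\|_4:=(\mathrm EY^4)^{1/4}\le C$.
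- $Y$ uses the responses in a random list of rows, drawn without looking at any response, whose expected length is at most $C$.

A vector is estimable if its coordinates are.

**Lemma 1** *(a) For fixed $\sigma>0$, one may also require $\|Y-\mu\|_4\le\sigma$, at a cost depending on $\sigma$.*

*(b) Products of boundedly many estimable numbers are estimable. So are linear combinations of any length whose coefficients are known and have bounded $\ell_1$-norm.*

*(c) Let $\mu$ be estimable and lie in a fixed compact interval. Let $g$ be determined by one specified row, real on the interval, and holomorphic and uniformly bounded on a fixed complex neighbourhood of it. Then $g(\mu)$ is estimable.*

Each use of Lemma 1 increases the constants, so it handles only boundedly many steps of an iterative algorithm. The next lemma reaches the exact solution of an equation

$$
\xi_a=v_a+\sum_{k\ge1}\mathrm E\big[Y_{a,k}\,\xi_{b_1}\cdots\xi_{b_k}\big],\qquad a=1,\dots,p. \tag{3}
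$$

Here $(Y_{a,k},b_1,\dots,b_k)$ is a random vector that can be generated at an expected cost bounded uniformly in $a$ and $k$. The indices $b_l$ and the rows read are chosen without looking at responses.

**Lemma 2** *Suppose that (3) holds with $\|Y_{a,1}\|_4\le1/16$ and $\|Y_{a,k}\|_4\le C_1^k$ for $k\ge2$, where $C_1\ge1$. Put $s=1/(128C_1^2)$. If $v$ is estimable, $\|v\|_\infty\le s/4$ and $\|\xi\|_\infty\le s$, then $\xi$ is estimable, by Algorithm 1.*

> **Algorithm 1: Branching estimator $\Xi_a$ of $\xi_a$**
>
> 1. Draw an unbiased estimate $\widetilde v_a$ of $v_a$ with $L^4$ error at most $s/4$.
> 2. Independently choose $k\ge1$ with probability $4^{-k}$. With the remaining probability $2/3$, return $\widetilde v_a$.
> 3. Generate $(Y_{a,k},b_1,\dots,b_k)$, and run the algorithm independently for each $b_l$.
> 4. Return $\widetilde v_a+4^kY_{a,k}\,\Xi_{b_1}\cdots\Xi_{b_k}$.

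### 2.3 A rate-optimal subsampling method for GAM

We now bring the likelihood equations into the form (3). Moving a constant from $f_j$ to the intercept leaves (1) unchanged, so the Lagrange multipliers of the constraints vanish. Hence $U(\widehat\beta)=S\widehat\beta$, where $S$ is block diagonal with blocks $0$ and $\lambda_j\Delta^\top\Gamma\Delta$, and

$$
U(\beta)_a=\frac1{m_a}\Big[\frac1n\sum_iX_{ia}\{e_i-g_i(X_i^\top\beta)\}-\sum_j\bar X_{ja}\bar X_j^\top\beta\Big].
$$

Cauchy's estimate gives $g_i'\le A^2$ on $\mathcal I$. For $w\in[1/A,A^2]^n$, define

$$
H(w)_{ab}=\frac1{m_a}\Big[\frac1n\sum_iw_iX_{ia}X_{ib}+\sum_j\bar X_{ja}\bar X_{jb}\Big].
$$

Let $\bar H$ be the same matrix with $w_iX_{ia}X_{ib}$ replaced by $A^2|X_{ia}X_{ib}|$. By Assumption 1, its row sums are at most a constant $\gamma\ge1$. Set

$$
G=(I+S/\gamma)^{-1},\qquad \Psi(\beta)=G\{\beta+U(\beta)/\gamma\},
$$

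$$
T(w)=G\{I-H(w)/\gamma\},\qquad Q=|G|(I+\bar H/\gamma).
$$

Then $\Psi(\widehat\beta)=\widehat\beta$, and the known matrix $Q$ dominates $|G|$ and $|T(w)|$. If all predictors of $\beta$ and $\beta'$ lie in $\mathcal I$, the mean value theorem gives

$$
\Psi(\beta)-\Psi(\beta')=T(w)(\beta-\beta')\quad\text{for some } w\in[1/A,A^2]^n. \tag{4}
$$

**Lemma 3** *If Assumptions 1 and 2 hold, $Q$ has bounded row sums. Moreover, there are a known integer $1\le t\le C$ and a known stochastic matrix $P$ such that*

$$
|T(w^1)\cdots T(w^t)|\le P/32\quad\text{for all } w^1,\dots,w^t\in[1/A,A^2]^n,
$$

*and $Q^l\le CP$ for $0\le l\le t$.*

Thus a bounded number of iterations contracts the maximum norm, and one sampling distribution serves for all values of the unknown weights.

**Lemma 4** *If Assumptions 1–4 hold, then for every $\eta>0$ there is an estimable vector $\beta^0$ with $\|\beta^0-\widehat\beta\|_\infty\le\eta$. The constants of its estimator depend on $\eta$.*

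The pilot $\beta^0$ is a deterministic function of the full data, so it is accurate in every coordinate. Only unbiased estimates of individual coordinates are ever generated. Expanding $\Psi$ around $\beta^0$ yields our main result.

**Theorem 1** *If Assumptions 1–4 hold, then $\widehat\beta$ is estimable. Specifically, there is a constant $C_0=C_0(A,B,q,d_1,d_2)$ such that, for every known $\alpha$ with $\|\alpha\|_1\le d$, the number $\mu=\alpha^\top\widehat\beta$ has an estimator $Y$ with*

$$
\mathrm EY=\mu,\qquad \mathrm EY^4\le C_0,\qquad \mathrm E(\text{number of responses read})\le C_0 .
$$

*The rows are selected from the covariates alone. The same holds for $\mu=n^{-1}\sum_ih_i(X_i^\top\widehat\beta)$, if each $h_i$ is determined by row $i$, real on $\mathcal I$, and holomorphic and bounded by $A$ within distance $1/A$ of $\mathcal I$.*

The theorem covers each parametric coefficient, each value $\widehat f_j(x)$, each fitted predictor, and averages such as the mean logistic deviance.

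> **Algorithm 2: Two-stage estimator of $\widehat\beta_a$ with expected size at most $r$**
>
> **Stage 1.** Draw an unbiased estimate of $\beta^0_a$, using Lemma 4.
>
> **Stage 2.** Add an independent draw $\Xi_a$ from Algorithm 1, applied to Eq. (A4) for $\xi=\widehat\beta-\beta^0$.
>
> Repeat independently $R=\lfloor r/C_0\rfloor$ times and average.

**Theorem 2** *Suppose that Assumptions 1–4 hold and $r\ge C_0$. Let $\widetilde\mu$ be the average of $R=\lfloor r/C_0\rfloor$ independent copies of $Y$ from Theorem 1. It reads at most $r$ responses in expectation, is unbiased, and satisfies*

$$
\mathrm E(\widetilde\mu-\mu)^2\le C/r .
$$

*If $\sigma^2=\operatorname{Var}Y>0$, then*

$$
\sup_x\big|P\{\sqrt R\,(\widetilde\mu-\mu)/\sigma\le x\}-\Phi(x)\big|\le C\sigma^{-3}r^{-1/2}.
$$

No relation between $r$ and $K$ is needed.

## 3 Lower bounds

In this section all $\lambda_j=0$, $B=4$, and $A$ is sufficiently large in terms of $q$. A *scheme with budget $r$* sees all covariates and may read responses adaptively, at most $r$ in expectation on every admissible dataset.

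**Theorem 3** *Consider the logistic GAM with $d_1=2$ and $d_2=1$. There is $c>0$ such that, for all $K\ge2$ and $r\ge1$, there is a design on which every scheme with budget $r$ satisfies*

$$
P(|\widetilde\delta_2-\widehat\delta_2|\ge c\,r^{-1/2})\ge1/4
$$

*for some admissible response vector.*

Hence the rate in Theorem 2 is minimax optimal. The next result shows that optimizing the probabilities of independent inclusions cannot attain it.

**Theorem 4** *Consider the same model and fix $\zeta\in(0,1)$. There is $c_\zeta>0$ such that, for all large $K$, some design has the following property. Include the rows independently with any known probabilities $\pi_i$ satisfying $\sum_i\pi_i\le K^{1-\zeta}$. Then every estimator based on all covariates and the included responses satisfies*

$$
P(|\widetilde\delta_2-\widehat\delta_2|\ge c_\zeta)\ge1/4
$$

*for some admissible response vector.*

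On these same data, Algorithm 2 with $r=K^{1-\zeta}$ has root mean squared error $O(K^{-(1-\zeta)/2})$. The obstruction is a form of the incidental parameter problem (Neyman and Scott 1948), and the proof uses moment matching as in Lepski et al. (1999).

**Theorem 5** *Consider the Gaussian GAM with $d_1=1$ and $d_2=3$, and define admissibility with an arbitrary $\varepsilon\in(0,1]$ in (2). Put $D=\max(32,\lceil1/\varepsilon\rceil)$ and $\ell=\lfloor\log_D(K/4)\rfloor$. There is an absolute $c>0$ such that, if $1\le r\le c(16/9)^\ell$, there are a design and a point $x$ for which every scheme with budget $r$ satisfies*

$$
P\{|\widetilde f_1(x)-\widehat f_1(x)|\ge1/4\}\ge1/4
$$

*for some admissible response vector.*

For this model and a sequence $\varepsilon=\varepsilon_K$, Theorems 2 and 5 give a dichotomy. Root-$r$ estimation of the values of the components is possible uniformly in $K$ if and only if $\liminf_K\log(1/\varepsilon_K)/\log K>0$. In particular, the eigenvalue condition in Assumption 2 does not suffice without (2).

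## 4 Conclusions

Under Assumptions 1–4, the number of responses needed for one coefficient or fitted value of a GAM does not grow with the size of the model. The gain comes from dependence between the sampled rows, which share covariate bins along the branches of a random tree.

The result concerns rates. Our constants are large and depend on the number of terms, the scheme needs the bounds $A$ and $B$, and we claim neither the A-optimal variance constant nor practical efficiency. Applying the method to all $p$ coefficients multiplies its cost by $p$. Finding a version with moderate constants is the main remaining question.

## Appendix A Proofs

**Proof of Lemma 1** For (a), the mean of $N$ independent copies of a centred variable $Z$ has fourth moment at most $3\mathrm EZ^4/N^2$. For (b), multiply independent estimators. For a linear combination, choose one term with probability proportional to its absolute coefficient and reweight.

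For (c), rescale the interval to $[-1,1]$. The Chebyshev expansion $g=\sum_kc_k\mathcal T_k$ satisfies $|c_k|\le C\varrho^{-k}$ for a fixed $\varrho>1$ (Trefethen 2013, Theorem 8.1). For $k\ge1$, write $\mathcal T_k(u)=2^{k-1}\prod_{l\le k}(u-u_l)$, with real roots $u_l$. Take independent unbiased estimates $Y_l$ of $\mu$ with $L^4$ error at most $\sigma$, and put

$$
\widetilde{\mathcal T}_0=1,\qquad\widetilde{\mathcal T}_k=2^{k-1}\prod_{l\le k}(Y_l-u_l).
$$

Then $\mathrm E\widetilde{\mathcal T}_k=\mathcal T_k(\mu)$. For real $u$ and centred $Z$ with $\|Z\|_4\le\sigma$,

$$
\mathrm E(u+Z)^4\le u^4+6u^2\sigma^2+4|u|\sigma^3+\sigma^4\le(u^2+4\sigma^2)^2 .
$$

Therefore $\|\widetilde{\mathcal T}_k\|_4\le|\mathcal T_k(\mu+2\sigma\mathrm i)|$. For a small fixed $\sigma$, the point $\mu+2\sigma\mathrm i$ lies in the Bernstein ellipse with parameter $\varrho^{1/4}$, so this bound is at most $\varrho^{k/4}$.

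Draw $k$ with probability $p_k\propto\varrho^{-k/2}$, read the row that determines $g$, and return $c_k\widetilde{\mathcal T}_k/p_k$. This estimator is unbiased. Its $L^4$ norm given $k$ is at most $C\varrho^{-k/4}$, and $k$ has bounded mean. □

**Proof of Lemma 2** The recursive calls form a Galton–Watson tree with mean offspring number $\sum_kk4^{-k}=4/9$. The tree is finite almost surely and has $9/5$ nodes on average. Each node has bounded expected cost given its ancestors, so the total expected cost is bounded. No choice of a row depends on a response.

For the analysis, let $\Xi^{(h)}_a$ be the output when every call at depth $h$ returns the true value $\xi_b$. We claim that $\mathrm E\Xi^{(h)}_a=\xi_a$ and $\|\Xi^{(h)}_a\|_4\le s$. This is clear for $h=0$. If it holds for $h$, conditional independence of the children gives

$$
\|\Xi_a^{(h+1)}\|_4\le\frac s2+\sum_{k\ge1}4^k\|Y_{a,k}\|_4\,s^k\le\frac s2+\frac s4+32C_1^2s^2=s .
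$$

The series for the mean converges absolutely, and (3) gives $\mathrm E\Xi_a^{(h+1)}=\xi_a$.

Since the tree is finite, $\Xi_a^{(h)}=\Xi_a$ for all large $h$, almost surely. Uniform integrability gives $\mathrm E\Xi_a=\xi_a$, and Fatou's lemma gives $\|\Xi_a\|_4\le s$. □

**Proof of Lemma 3**

*Step 1: contraction in $\|\cdot\|_m$.* The matrices $H(w)$ and $G$ are self-adjoint for the inner product of $\|\cdot\|_m$, and $G$ is a contraction. By Assumption 2, the spectrum of $H(w)$ lies in $[A^{-2},\gamma]$.

Let $H^0(w)$ be the block-diagonal part of the first term in the definition of $H(w)$. If $v$ is supported on one block, Jensen's inequality gives $\sum_j(\bar X_j^\top v)^2\le n^{-1}\sum_i(X_i^\top v)^2$. So the spectrum of $H^0(w)$ lies in $[1/(2A^2),\gamma]$. Put $T^0=G(I-H^0/\gamma)$ and $T^1=T-T^0$. Then

$$
\|T\|_m,\ \|T^0\|_m\le\rho:=1-1/(2A^2\gamma). \tag{A1}
$$

*Step 2: decay of $G$.* On a spline block put $\lambda=\lambda_j/\gamma$ and $\omega=\min\{K,\max(1,\lambda^{1/4})\}$. On the parametric block put $\omega=1$. Let $\Lambda_\sigma$ be block diagonal with entries $\omega^{-1}e^{-\sigma|a-b|/\omega}$. We show that

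$$
|G|\le C\Lambda_{2\tau}\quad\text{for a constant }\tau\in(0,1], \tag{A2}
$$

using the conjugation argument of Combes and Thomas (1973). Only the spline blocks need proof. On such a block define

$$
\mathcal B(u,v)=u^\top v+\lambda(\Delta u)^\top\Gamma\Delta v,\qquad N(v)^2=\|v\|_2^2+\lambda\|\Delta v\|_2^2 .
$$

Then $\mathcal B(v,v)\ge N(v)^2/A$ and $\omega^2\|\Delta v\|_2\le4N(v)$. Let $\nabla$ take first differences. Comparing $v$ with its linear interpolant on consecutive windows of length comparable to $\omega$ gives the discrete Sobolev inequality

$$
\omega\|\nabla v\|_2+\omega^{1/2}\|v\|_\infty\le C(\|v\|_2+\omega^2\|\Delta v\|_2)\le CN(v).
$$

Suppose that $\lambda\le K^4$, so that $\lambda\le\omega^4$. Let $\Theta$ multiply coordinate $a$ by $e^{\vartheta a}$, where $\vartheta=\pm2\tau/\omega$. We have

$$
(\Theta^{-1}\Delta\Theta v)_a=e^{2\vartheta}(\Delta v)_a+2e^\vartheta(e^\vartheta-1)(\nabla v)_a+(e^\vartheta-1)^2v_a .
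$$

Hence $\lambda^{1/2}\|\Theta^{-1}\Delta\Theta v-\Delta v\|_2\le C\tau N(v)$, for either sign of $\vartheta$. Since $\Gamma$ is banded, $\|\Theta\Gamma\Theta^{-1}-\Gamma\|_2\le C\tau$. For small $\tau$ it follows that

$$
\mathcal B(\Theta v,\Theta^{-1}v)\ge N(v)^2/(2A).
$$

Take $v$ to be column $b$ of $\Theta G$. The left side equals $e^{\vartheta b}v_b$, which is at most $Ce^{\vartheta b}\omega^{-1/2}N(v)$. Thus $N(v)\le Ce^{\vartheta b}\omega^{-1/2}$, and

$$
e^{\vartheta a}|G_{ab}|=|v_a|\le Ce^{\vartheta b}/\omega .
$$

The two signs of $\vartheta$ give (A2). If $\lambda>K^4$, take $\vartheta=0$, which suffices because $|a-b|/\omega\le C$. It follows that $|G|$ and $Q$ have bounded row sums.

*Step 3: products within blocks.* Let $\Pi^0$ be a product of $l\ge1$ matrices $T^0$, with possibly different weights. Since $H^0$ is banded with bounded entries, $|T^0|\le C\Lambda_{2\tau}$. The triangle inequality shows that $\Lambda_{2\tau}\Lambda_\sigma$ and $\Lambda_\sigma\Lambda_{2\tau}$ are at most $C\Lambda_\sigma$ for $0<\sigma\le\tau$. Hence $|\Pi^0|\le C^l\Lambda_\tau$.

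Each row and column of $T^0$ has Euclidean norm at most $C\omega^{-1/2}$. Applying (A1) to the middle factors therefore also gives $|\Pi^0_{ab}|\le C\rho^l/\omega$.

Take the geometric mean of these two bounds, with a small constant weight $\kappa$ on the first. This gives $|\Pi^0|\le C\rho_1^l\Lambda_{\kappa\tau}$ for a constant $\rho_1\in[\rho,1)$. With $L=I+\Lambda_{\kappa\tau}$, we conclude that

$$
|\Pi^0|,\ |\Pi^0G|\le C\rho_1^lL\qquad(l\ge0). \tag{A3}
$$

*Step 4: spreading between blocks.* Let $J_{ab}=m_b$. Put $\Omega_{ab}=(K/n)\sum_iX_{ia}X_{ib}$ if $a$ and $b$ belong to different spline blocks, and $\Omega_{ab}=0$ otherwise. Let $W=J+\Omega$ and $V=LWL$. Assumption 1 gives $|H-H^0|\le CW$. We claim that, for $k=\lceil A\rceil$,

$$
V^k\le CJ+Z,
$$

where $Z\ge0$ is known and has row sums at most $C\varepsilon$.

For a nonnegative row vector $\nu$, call $\sum_b\nu_b$ its mass and $\max_b\nu_b/m_b$ its height. Both $L$ and $W$ have bounded row sums, and $m_aL_{ab}$ and $m_aW_{ab}$ are symmetric. So multiplication by either matrix increases mass and height by at most a constant factor.

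Let $\nu$ be supported on one spline block, with mass at most 1 and height at most $h\in[1,K]$. Let $\mathcal S'$ be a set of coordinates in another spline block. Choose as $\mathcal S$ the $\lceil K/h\rceil$ coordinates $a$ of the first block with the largest $\sum_{b\in\mathcal S'}\Omega_{ab}$. Applying (2) to the bins supporting these B-splines gives

$$
\sum_{b\in\mathcal S'}(\nu\Omega)_b\le\frac hK\sum_{a\in\mathcal S,\,b\in\mathcal S'}\Omega_{ab}\le C(1+\varepsilon h)\frac{|\mathcal S'|}K+C\varepsilon .
$$

Now let $\mathcal S'$ consist of the coordinates where $(\nu\Omega)_b>C(1+\varepsilon h)/K$. This shows that $\nu\Omega$ has height at most $C(1+\varepsilon h)$ after removing mass at most $C\varepsilon$. Also, multiplying any vector of mass at most 1 by $J$ gives height at most 1.

A unit coordinate vector has height at most $K$. By induction, for $l\le k$ each row of $V^l$ has height at most $C(1+\varepsilon^lK)$ after removing mass at most $C\varepsilon$. Since $\varepsilon^kK\le1$, the claim holds with $Z=(V^k-CJ)_+$.

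*Step 5: the full product.* Expand a product of $t$ factors $T^0+T^1$ into words. Since $T^1=-G(H-H^0)/\gamma$, (A3) bounds a word of length $l$ with exactly $j$ letters $T^1$ by $C\rho_1^lV^j$, for $1\le j\le2k$. Thus the words with fewer than $2k$ such letters are together dominated by a known matrix with row sums at most $Ct^{2k}\rho_1^t$.

Group the remaining words by the positions of their first $k$ and last $k$ letters $T^1$. There are at most $t^{2k}$ groups. Each sums to $F\Pi F'$, where $F$ and $F'$ are words of lengths $l$ and $l'$ with $k$ letters $T^1$ each, and $\Pi$ is a product of $t-l-l'$ matrices $T$.

By Step 4, $F=F_1+F_2$ with $|F_1|\le C\rho_1^lJ$ and $|F_2|\le CZ$, and similarly for $F'$. We have $\|F_1v\|_\infty\le C\rho_1^l\|v\|_m$, and column $b$ of $F_1'$ has $\|\cdot\|_m$-norm at most $C\rho_1^{l'}m_b$. Hence (A1) gives

$$
|F_1\Pi F_1'|\le C\rho_1^tJ .
$$

Since $|\Pi|\le Q^{t-l-l'}$, the other three terms are dominated by known matrices with row sums at most $C^t\varepsilon$.

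So the whole product is dominated by a known matrix $P_0$ with row sums at most $Ct^{2k}\rho_1^t+C^t\varepsilon$. Choose first $t$ and then $K_0$ so that this is at most $1/64$ for $K\ge K_0$. For $K<K_0$ we have $V^k\le CK_0J$. In that case take $Z=0$, and another bounded $t$ gives the same conclusion.

Finally, add to $32P_0$ a small constant multiple of $\sum_{l\le t}Q^l$, keeping the row sums at most 1. Increase the diagonal to obtain a stochastic matrix $P$. □

**Proof of Lemma 4** Let $\widetilde g_i$ equal $g_i$ on $[-B,B]$ and follow its tangent lines outside. Define $\widetilde\Psi$ using $\widetilde g_i$ in place of $g_i$. Then $\widetilde\Psi(\widehat\beta)=\widehat\beta$, and (4) holds for $\widetilde\Psi$ on all of $\mathbb R^p$. By (A1), the fixed point is unique.

By Lemma 3, $\widetilde\Psi$ is $C$-Lipschitz and its iterate $\widetilde\Psi^t$ is $1/32$-Lipschitz in the maximum norm. Hölder's inequality and Assumptions 1 and 3 give $\|\widetilde\Psi(0)\|_\infty\le C$. Therefore $\|\widehat\beta\|_\infty\le2\|\widetilde\Psi^t(0)\|_\infty\le C$. Consequently there is a known $l$, bounded in terms of $\eta$ and the constants, with

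$$
\|\widetilde\Psi^l(0)-\widehat\beta\|_\infty\le\eta/2 .
$$

Convolve $\widetilde g_i$ with the $N(0,\sigma^2)$ density. The result $g_{i,\sigma}$ is entire and within $A^2\sigma$ of $\widetilde g_i$ on $\mathbb R$. For fixed $\sigma$, it is bounded on each bounded complex set, uniformly in $i$. The corresponding map satisfies $\|\Psi_\sigma(\beta)-\widetilde\Psi(\beta)\|_\infty\le C\sigma$ for all $\beta$. For $\sigma$ small in terms of $\eta$ and the constants, $\beta^0=\Psi_\sigma^l(0)$ is thus within $\eta$ of $\widehat\beta$.

It remains to prove estimability. To estimate $(nm_a)^{-1}\sum_iX_{ia}e_i$, sample one row with probability proportional to $|X_{ia}|$ and reweight. The fourth moment is

$$
\Big\{\frac1{nm_a}\sum_i|X_{ia}|\Big\}^3\,\frac1{nm_a}\sum_i|X_{ia}|e_i^4\le C .
$$

The other operations in $\Psi_\sigma$ are known linear combinations of bounded $\ell_1$-norm and evaluations of $g_{i,\sigma}$. Estimable numbers are bounded, so Lemma 1 shows that $\Psi_\sigma$ preserves estimability. Apply this $l$ times. □

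**Proof of Theorem 1** Take $\beta^0$ from Lemma 4, with $\eta<1/(2Ad)$ to be fixed below, and put $\xi=\widehat\beta-\beta^0$. The numbers $u_i=X_i^\top\beta^0$ are estimable and lie in $\mathcal I$.

By Cauchy's estimate, $\varphi_{ik}=(2A)^{-k}g_i^{(k)}/k!$ is bounded by $A$ within distance $1/(2A)$ of $\mathcal I$. So $\varphi_{ik}(u_i)$ is estimable, uniformly in $i$ and $k$. The same holds for $w_i=g_i'(u_i)$. With $T=T(w)$, Taylor's series gives

$$
\xi=\{\Psi(\beta^0)-\beta^0\}+T\xi+\sum_{k\ge2}GN_k(\xi),
$$

$$
N_k(\xi)_b=-\frac{(2A)^k}{\gamma nm_b}\sum_iX_{ib}\,\varphi_{ik}(u_i)\,(X_i^\top\xi)^k .
$$

Move $T\xi$ to the left and multiply by $M=I+T+\dots+T^{t-1}$. Since $M(I-T)=I-T^t$,

$$
\xi=v+T^t\xi+\sum_{k\ge2}MGN_k(\xi),\qquad v=M\{\Psi(\beta^0)-\beta^0\}. \tag{A4}
$$

We verify the conditions of Lemma 2. Each $T_{ab}$ is a known combination of $1$ and the numbers $w_i/A^2$, with absolute coefficients summing to at most $Q_{ab}$. Expand the matrix products and use $Q^l\le CP$. Lemma 1 then shows that

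$$
(T^t)_{ab}/P_{ab},\qquad M_{ab}/P_{ab},\qquad (MG)_{ab}/P_{ab}
$$

are estimable whenever $P_{ab}>0$. The numerators vanish otherwise. The first ratio is at most $1/32$ in absolute value, and the other two are bounded independently of $\eta$.

As in the proof of Lemma 4, $\Psi(\beta^0)$ is estimable, and hence so is $v$. By (4), $\|v\|_\infty\le C_2\eta$, with $C_2$ independent of $\eta$.

For $k=1$, draw $b_1$ from row $a$ of $P$. Let $Y_{a,1}$ be an unbiased estimate of $(T^t)_{ab_1}/P_{ab_1}$ with $L^4$ error at most $1/32$. Then $\|Y_{a,1}\|_4\le1/16$.

For $k\ge2$, draw $b$ from row $a$ of $P$, and then $i$ with probability proportional to $|X_{ib}|$. Draw $b_1,\dots,b_k$ independently, with probabilities proportional to the absolute entries of $X_i$. The weight that represents $\{MGN_k(\xi)\}_a$ in the form (3) is a known factor of size at most $C(2Ad)^k$, multiplied by

$$
\varphi_{ik}(u_i)\,(MG)_{ab}/P_{ab}.
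$$

Estimate this last number without bias and with $L^4$ error at most 1. The resulting $Y_{a,k}$ satisfies $\|Y_{a,k}\|_4\le C_1^k$, with $C_1\ge1$ independent of $\eta$. Its expected cost depends on $\eta$ but is bounded uniformly in $k$.

Thus $s=1/(128C_1^2)$ does not depend on $\eta$. Fix $\eta$ so that also $\eta\le s$ and $C_2\eta\le s/4$. Lemma 2 shows that $\xi$ is estimable, and hence so is $\widehat\beta=\beta^0+\xi$. The remaining assertions follow from Lemma 1. □

**Proof of Theorem 2** The variance of $\widetilde\mu$ is at most $C_0^{1/2}/R$, and $R\ge r/(2C_0)$. Since $\mathrm E|Y-\mu|^3\le C$, the last assertion is the Berry–Esseen theorem. □

**Preliminaries for the lower bounds** There are $p'=K+q$ points of $[0,1]$ at which spline interpolation has supremum operator norm bounded in terms of $q$ (Demko 1985). Call them *sites*. For $q=1$ they are the knots. Each bin contains at most $q+1$ sites.

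The collocation matrix is banded and its inverse is bounded in the maximum norm, so the entries of the inverse decay exponentially (Demko 1977). Thus a spline can take arbitrary values at the sites, and their mean square is comparable to $\|\theta\|_2^2/K$.

Our designs place the nonparametric covariates at sites and repeat each row $N$ times. Responses are drawn independently with prescribed means. As $N\to\infty$, the fit converges in probability to the *limit fit*, in which the responses are replaced by their means. The convergence is uniform over the compact sets of means used below. All limit predictors below are bounded by 3, so Assumption 4 holds with probability tending to one.

We use the following two-point argument. Stop a scheme with budget $r$ after $100r$ reads. On admissible data, this changes its output with probability at most $0.01$. Suppose that two response laws have Kullback–Leibler divergence at most $1/(5000r)$ in each row. By the chain rule and Pinsker's inequality, the stopped outputs are within $0.1$ in total variation. If the two limit targets differ by $h$, then for large $N$ some admissible dataset gives error at least $h/4$ with probability at least $1/4$.

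**Proof of Theorem 3** At each site place $N$ rows with $z_{i2}=1$ and $N$ rows with $z_{i2}=-1$. Assumptions 1 and 3 are immediate. For a coefficient vector with parts $(v_1,v_2,f)$, the left side of Assumption 2 is

$$
v_2^2+(v_1+\bar f)^2+\operatorname{Var}f+\bar f^{\,2},
$$

where the mean and variance are over the sites. So Assumption 2 holds.

Compare the logistic laws with predictors $0$ and $hz_{i2}$. Their limit values of $\widehat\delta_2$ differ by $h$, and the divergence in each row is $\log\cosh(h/2)\le h^2/8$. Take $h=1/(25\sqrt r)$. □

**Proof of Theorem 4** Use the same design. Give each site a number $u\in[0.4,0.6]$, and give its rows success probabilities $u+0.1z_{i2}$. For a given $\delta_2>0$, the limit likelihood equation of that site forces the fitted probabilities to be $u\pm\chi$, with odds ratio $e^{2\delta_2}$. Writing $\kappa=\tanh\delta_2$, this means $\chi=\kappa\{u(1-u)+\chi^2\}$, that is,

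$$
\chi=\chi_\kappa(u)=\frac{1-\sqrt{1-4\kappa^2u(1-u)}}{2\kappa}.
$$

The remaining likelihood equation says that the average of $\chi_\kappa(u)$ over the sites is $0.1$. As $\kappa$ increases from 0 to 1, $\chi_\kappa(u)$ increases strictly from 0 to $\min(u,1-u)$, so the solution is unique. The bounds $\kappa u(1-u)\le\chi_\kappa(u)\le2\kappa u(1-u)$ give $\kappa<0.42$ and $\chi\le0.21$. Hence the limit predictors are bounded by 2.

Let $\nu_0$ be uniform on $[0.4,0.6]$, and define $\kappa_0$ by $\int\chi_{\kappa_0}\,d\nu_0=0.1$. Put $k=\lceil2/\zeta\rceil$. The function $\chi_{\kappa_0}$ is not a polynomial, because $1-\kappa_0^2+\kappa_0^2(2u-1)^2$ is not the square of one. So its residual $\psi$, after projection in $L^2(\nu_0)$ onto polynomials of degree at most $k$, is nonzero.

For small $c>0$, $d\nu_1=(1+c\psi)\,d\nu_0$ is a probability measure. It has the same first $k$ moments as $\nu_0$, and $\int\chi_{\kappa_0}\,d\nu_1>0.1$. Therefore the solution $\kappa_1$ of $\int\chi_\kappa\,d\nu_1=0.1$ is strictly smaller than $\kappa_0$.

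Call a site heavy if its inclusion probabilities sum to more than $K^{-\zeta/2}$. There are at most $K^{1-\zeta/2}$ heavy sites. Under hypothesis $j\in\{0,1\}$, draw the numbers $u$ independently, from $\nu_0$ at heavy sites and from $\nu_j$ elsewhere. Take $N=N(K)$ large enough. By the law of large numbers, $\widehat\delta_2\to\operatorname{artanh}\kappa_j$ in probability as $K\to\infty$, uniformly in the $\pi_i$.

The probability that some non-heavy site has more than $k$ included rows is at most $p'K^{-(k+1)\zeta/2}\to0$. The probability of any pattern of at most $k$ responses at a site is a polynomial in $u$ of degree at most $k$. So outside this event, the observations have the same law under both hypotheses.

Put $c_\zeta=(\operatorname{artanh}\kappa_0-\operatorname{artanh}\kappa_1)/4$. Averaged over the two hypotheses, every estimator errs by at least $c_\zeta$ with probability at least $1/2-o(1)$. The data are admissible with probability $1-o(1)$, which proves the theorem. □

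**Proof of Theorem 5** For small $c$, the hypothesis on $r$ forces $\ell$ to be large. Choose disjoint sets of sites $\mathcal L_l^+$ and $\mathcal L_l^-$, each of size $D^l$, for $0\le l\le\ell$. This uses at most $4D^\ell\le K$ sites. The numbers of rows at triples of sites are proportional to the sum of two rational measures.

- Part I is uniform on all triples and has total mass $p'/4$.
- Part II has one contribution for each sign, each $l<\ell$, each covariate $j$ and each site $a\in\mathcal L_l^\pm$. It spreads unit mass uniformly over the triples whose coordinate $j$ is $a$ and whose other two coordinates lie in $\mathcal L_{l+1}^\pm$.

The total mass is between $p'/4$ and $p'$. Each site of each covariate has mass between $1/4$ and 2.

Consider two covariates. Part II puts mass $D^{-l-1}$ on a pair of sites in layers $l$ and $l+1$ of the same sign, and mass $D^{-l-2}$ on a pair within layer $l+1$. So it puts mass at most $2(|\mathcal S|+|\mathcal S'|)/D$ on any product $\mathcal S\times\mathcal S'$ of sets of sites. Together with Part I, this gives Assumption 1 with the stated $\varepsilon$.

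For a coefficient vector with intercept $v_1$, Part I controls $(v_1+\sum_j\bar f_j)^2+\sum_j\operatorname{Var}f_j$, with moments taken over the sites. The row mean of $f_j$ differs from $\bar f_j$ by at most $C(\operatorname{Var}f_j)^{1/2}$. This gives Assumption 2.

Define $\phi_0=1$, $\phi_1=-5/8$, and

$$
\tfrac14\phi_l+(\phi_l+2\phi_{l+1})+\tfrac2D(\phi_{l-1}+2\phi_l)=0,\qquad1\le l<\ell .
$$

Then $|\phi_{l+1}|\le\frac{11}{16}|\phi_l|+\frac1{32}|\phi_{l-1}|$, and induction gives $|\phi_l|\le(3/4)^l$.

Let each $f_j$ equal $\pm\phi_l$ on $\mathcal L_l^\pm$ and zero at the other sites. By symmetry, the sum-to-zero constraints hold. Integrate $f_1+f_2+f_3$ over the triples having a given site in a given coordinate. By the choice of the $\phi_l$, the result is zero except on $\mathcal L_\ell^\pm$, where it is $\pm b$ with

$$
b=\tfrac14\phi_\ell+\tfrac2D(\phi_{\ell-1}+2\phi_\ell),\qquad|b|\le(3/4)^\ell .
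$$

Draw responses in $\{-1,1\}$, so that Assumption 3 holds. Under the first law all means are zero, and so is the limit fit. Under the second law the means are zero on Part II, and on Part I they are

$$
4b\sum_{j=1}^3\big(\mathbf 1\{x_{ij}\in\mathcal L_\ell^+\}-\mathbf 1\{x_{ij}\in\mathcal L_\ell^-\}\big).
$$

These means have the same integral at every site as $f_1+f_2+f_3$. So $(f_1,f_2,f_3)$, with zero intercept, solves the normal equations and is the limit fit.

At the single site $x\in\mathcal L_0^+$, the two limit values of $\widehat f_1(x)$ are 0 and 1. All means are at most $12(3/4)^\ell\le1/2$ in absolute value, so the divergence in each row is at most $144(9/16)^\ell$. The two-point argument applies when $c$ is small enough. □

## References

Ai, M., Yu, J., Zhang, H., Wang, H.: Optimal subsampling algorithms for big data regressions. Stat. Sin. **31**, 749–772 (2021)

Andoni, A., Krauthgamer, R., Pogrow, Y.: On solving linear systems in sublinear time. In: Innovations in Theoretical Computer Science (2019)

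Backurs, A., Blum, A., Gupta, N.: Active local learning. In: Conference on Learning Theory (2020). arXiv:2008.13374

Blanchet, J.H., Glynn, P.W.: Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In: Winter Simulation Conference (2015)

Combes, J.M., Thomas, L.: Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Commun. Math. Phys. **34**, 251–270 (1973)

Demko, S.: Inverses of band matrices and local convergence of spline projections. SIAM J. Numer. Anal. **14**, 616–619 (1977)

Demko, S.: On the existence of interpolating projections onto spline spaces. J. Approx. Theory **43**, 151–156 (1985)

Dereziński, M., Warmuth, M.K.: Unbiased estimates for linear regression via volume sampling. In: Advances in Neural Information Processing Systems (2017)

Drineas, P., Mahoney, M.W., Muthukrishnan, S.: Sampling algorithms for $\ell_2$ regression and applications. In: ACM-SIAM Symposium on Discrete Algorithms, pp. 1127–1136 (2006)

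Eilers, P.H.C., Marx, B.D.: Flexible smoothing with B-splines and penalties. Stat. Sci. **11**, 89–121 (1996)

Forsythe, G.E., Leibler, R.A.: Matrix inversion by a Monte Carlo method. Math. Tables Other Aids Comput. **4**, 127–129 (1950)

Han, D., Sun, L., Wang, C., Wang, D., Wang, H., Zhang, H.: Efficient Poisson subsampling for the partially linear additive Cox model. arXiv:2608.19599 (2026)

Henry-Labordère, P., Oudjane, N., Tan, X., Touzi, N., Warin, X.: Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. Ann. Inst. H. Poincaré Probab. Stat. **55**, 184–210 (2019)

Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields **113**, 221–253 (1999)

Li, L., Liu, B., Liu, X., Shi, H., Cao, J.: Optimal subsampling for generalized additive models on large-scale datasets. Stat. Comput. **35**, 15 (2025)

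Nacu, Ş., Peres, Y.: Fast simulation of new coins from old. Ann. Appl. Probab. **15**, 93–115 (2005)

Neyman, J., Scott, E.L.: Consistent estimates based on partially consistent observations. Econometrica **16**, 1–32 (1948)

Stone, C.J.: Additive regression and other nonparametric models. Ann. Stat. **13**, 689–705 (1985)

Syed, Y., Wang, G.: Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In: International Conference on Machine Learning (2023). arXiv:2301.04095

Trefethen, L.N.: Approximation Theory and Approximation Practice. SIAM (2013)

Vayness, E., Sangnier, M.: Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260 (2026)

Wang, H., Zhu, R., Ma, P.: Optimal subsampling for large sample logistic regression. J. Am. Stat. Assoc. **113**, 829–844 (2018)

Zhang, Y., Wang, L., Zhang, X., Wang, H.: Independence-encouraging subsampling for nonparametric additive models. arXiv:2302.13441 (2023)
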